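\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}

\title{Sharp Elasticity Thresholds for Joint Pricing and Innovation Control in Regulated Recycling-Rate Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discounted pricing and investment problem of Xie and Gao, in which the recycling rate is a reflected diffusion on $[0,1]$ with constant nonzero volatility. For any continuous demand function, and any continuous recycling technology that is increasing, strictly concave and sublinear in investment, we give a necessary and sufficient condition for an optimal control to exist. For their power technology and Cobb--Douglas demand with price elasticity $a_1$ (with a price cap if $a_1\le1$), the condition is $a_1<2$, and the optimal control is then unique. For $a_1\ge2$ the value is infinite, but a price floor $\eps$ restores an optimal control. Assuming that any price cap is at least the cost of virgin resources, we find the asymptotics of the value as $\eps\downarrow0$, with exact constants, for every $a_1>1$. A second threshold appears at $a_1=2\gamma+1$, where $\gamma$ is the technology parameter. Between the thresholds, the rescaled optimal investment converges to a profile that depends only on $\gamma$, and the stationary ratio of mean investment to mean gross profit tends to $1/(2\gamma)$.
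\end{abstract}

\tableofcontents

\section{Introduction}

A firm that recycles more buys fewer virgin resources, so it can charge less and sell more. Pricing and recycling investment are therefore linked, and the strength of the link depends on the price elasticity of demand. Schlosser, Chenavaz and Dimitrov \cite{SCD} studied this trade-off in a deterministic model. Xie and Gao \cite{XG} added Brownian shocks, reflection of the recycling rate at $0$ and $1$, and a penalty at $0$.

The main theorem of \cite{XG} (Theorem 3 there) concerns a power technology and Cobb--Douglas demand. It produces an optimal feedback control from a solution in $C^2[0,1]$ of the Hamilton--Jacobi--Bellman (HJB) equation. Proposition 2 of \cite{XG} asserts that such a solution exists for every elasticity $a_1>0$. However, when $a_1>1$ the maximal profit rate is unbounded near full recycling, and no such solution can exist (Section~\ref{sec:mot}). The theorem therefore covers only $a_1\le1$.

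In this article we settle the problem for all elasticities. We first characterize the existence of an optimal control for general technologies and demand functions. We then study the Cobb--Douglas model under a price floor, which makes it well posed for every $a_1>1$. Our main tool there is a rescaling of the HJB equation near full recycling. In the limit it gives first-order equations that have a global nonnegative solution for exactly one value of a parameter, and this value determines the asymptotics.

\subsection{Contributions}

(i) Under assumptions (A1)--(A2) below, the value is finite if and only if the maximal gross profit $G$ is integrable on $[0,1]$. It is then the unique $W^{2,1}$ solution of the HJB equation. An optimal control exists if and only if, in addition, a best price exists in almost every state. The optimal investment is unique, and the optimal state is a strong solution (Theorem~\ref{thm:main}).

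(ii) In the model of \cite{XG}, an optimal control exists exactly when $a_1<2$ (Corollary~\ref{cor}). This proves their feedback formulas for $1<a_1<2$, with the price truncated at the cap if there is one. It also shows that their conclusion fails for $a_1\ge2$.

(iii) In the same model with $a_1>1$, a price floor $\eps$, and a cap (if any) at least the cost of virgin resources, we obtain exact asymptotics of the value as $\eps\downarrow0$ (Theorem~\ref{thm:floor}). The orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
elasticity & value with floor $\eps$\\\hline
$1<a_1<2$ & converges, with error of order $\eps^{2-a_1}$\\
$a_1=2$ & of order $(\log(1/\eps))^{2\gamma/(2\gamma-1)}$\\
$2<a_1<2\gamma+1$ & of order $\eps^{-2\gamma(a_1-2)/(2\gamma-1)}$\\
$a_1\ge2\gamma+1$ & of order $\eps^{1-a_1}$
\end{tabular}
\end{center}

(iv) In the setting of (iii), for $2\le a_1<2\gamma+1$, we identify the scaling limits of the optimal investment and of the stationary recycling rate. The stationary share of gross profit that is invested tends to $1/(2\gamma)$ in this range, and to $0$ for $a_1>2\gamma+1$ (Theorem~\ref{thm:policy}).

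\subsection{Related literature}

The drift of the recycling rate descends from Sethi's advertising model \cite{Sethi}. Drift control of a Brownian motion reflected in an interval was solved, for an average cost criterion, by Ata, Harrison and Shepp \cite{AHS}. Control problems with measurable coefficients are treated by Criens \cite{Criens} and by Du and Wei \cite{DW}.

Apart from \cite{XG}, the work closest to Theorem~\ref{thm:main} is that of Nikitin \cite{Nik}. He uses $W^{2,1}$ solutions and shooting for one-dimensional ergodic problems with integrable data and a resetting boundary. He also shows that a nonintegrable reward gives an infinite average payoff for an uncontrolled process. His control set is compact, and his Hamiltonian grows at most linearly in the gradient. Here investment is unbounded and the Hamiltonian can grow arbitrarily fast. We follow the shooting and verification scheme of \cite{XG,Nik}, adding a gradient bound that needs no upper growth condition. Removing the drift by a change of scale is classical \cite{Zv}.

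The price-floor problem has analogues in spectral theory. Loudon \cite{Lou} studied the divergence of the ground state energy of a truncated one-dimensional Coulomb potential. Lou and Zhu \cite{LZ} and Kova\v r\'ik and Pankrashkin \cite{KP} studied eigenvalues with a large Robin parameter, and \cite{LZ} also combines rescaling with a nonexistence result. Chasseigne and Ichihara \cite{CI} estimated the dependence of the ergodic constant of a viscous Hamilton--Jacobi equation on the potential. In our problem the control loses its effect at the very point where the reward concentrates, and this produces the exponents above. We know of no earlier result that gives Theorem~\ref{thm:floor} or Theorem~\ref{thm:policy}. The ratio $1/(2\gamma)$ is in the spirit of the advertising rule of Dorfman and Steiner \cite{DS}.

\subsection{Organization}

Section~\ref{sec:mot} explains the difficulty caused by elastic demand. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:opt} characterizes optimal controls. Section~\ref{sec:floor} treats price floors and ends with an explicit example. Section~\ref{sec:con} concludes. The HJB equation is solved in Appendix~\ref{app}.

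\subsection{Notation}

We write $a^\pm=\max\{\pm a,0\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The space $W^{2,1}$ consists of the functions in $C^1[0,1]$ with absolutely continuous derivative. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ stays between two positive constants. The letter $C$ denotes positive constants that may change from line to line. An interval written with right endpoint $p_0=\infty$ is open on the right.

\section{Motivation}\label{sec:mot}

The technology and demand in \cite{XG} are
\begin{equation}\label{CD}
R(u,x)=\gamma u^{1/\gamma}(1-x)-\delta x,\qquad D(p,x)=a_0p^{-a_1}x^{a_2},
\end{equation}
where $\gamma>1$ and $\delta,a_0,a_1,a_2>0$. Here $x$ is the recycling rate, $u$ is the investment and $p\in(0,p_0]$ is the price. The unit cost is $(1-x)c_v$, with $c_v>0$. We allow $p_0=\infty$ when $a_1>1$.

The gross profit is $[p-(1-x)c_v]D(p,x)$. For $0<x<1$, its derivative in $p$ has the sign of $(1-a_1)p+a_1c_v(1-x)$. Hence the unique best price is
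\begin{equation}\label{price}
p^*(x)=\begin{cases}p_0,&a_1\le1,\\[1mm] p_0\wedge\dfrac{a_1c_v(1-x)}{a_1-1},&a_1>1.\end{cases}
\end{equation}
The maximal gross profit $G$ is continuous on $[0,1]$ if $a_1\le1$. If $a_1>1$, it is continuous on $[0,1)$, and for $x$ near $1$,
\begin{equation}\label{sing}
G(x)=c\,x^{a_2}(1-x)^{1-a_1},\qquad c=a_0c_v^{1-a_1}(a_1-1)^{a_1-1}a_1^{-a_1}.
\end{equation}
This function is unbounded. For a function in $C^2[0,1]$, every other term of the HJB equation \eqref{hjb} below is bounded. So there is no solution in $C^2[0,1]$ when $a_1>1$, with or without a cap.

\section{Stochastic model}\label{sec:model}

\subsection{Basic assumptions}

Fix $\sigma\ne0$, $\alpha>0$, $c_v>0$ and $C_L\ge0$, and put $\nu=\sigma^2/2$. We assume the following.
\begin{itemize}
\item[(A1)] $R$ is continuous on $[0,\infty)\times[0,1]$. For $x<1$, the function $R(\cdot,x)$ is increasing and strictly concave. Moreover, $\max_x|R(u,x)|=o(u)$ as $u\to\infty$.
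\item[(A2)] The price set $\cP\subset(0,\infty)$ is a nonempty interval, and $D:\cP\times[0,1]\to[0,\infty)$ is continuous.
\end{itemize}
Both assumptions hold for \eqref{CD}. Define
\[
g(p,x)=[p-(1-x)c_v]D(p,x),\qquad G(x)=\sup_{p\in\cP}g(p,x).
\]
The function $G$ is lower semicontinuous and bounded below. It may take the value $+\infty$.

\subsection{Joint stochastic control framework}

A \emph{control system} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, progressively measurable controls $u\ge0$ and $p\in\cP$, and continuous adapted processes $r,L,U$ such that
\begin{equation}\label{sde}
dr=R(u,r)\,dt+\sigma\,dW+dL-dU,\qquad r(0)=r_0,\quad r(t)\in[0,1].
\end{equation}
The processes $L$ and $U$ start at $0$, are nondecreasing, and grow only when $r=0$ and $r=1$, respectively. We require $u$ and $g(p,r)$ to be locally integrable in time almost surely. The system is \emph{admissible} if
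\[
\Pi=\lim_{T\to\infty}\int_0^Te^{-\alpha t}\big([g(p,r)-u]\,dt-C_L\,dL\big)
\]
exists almost surely and is integrable. We then put $J=E\Pi$. The value $V(r_0)$ is the supremum of $J$ over admissible systems. A system is \emph{optimal} if it is admissible and $J=V(r_0)$.

We use the following consequences of the It\^o--Tanaka formula, the occupation times formula and the regularity of local times \cite[Chapter VI, (1.5)--(1.7)]{RY}. In every control system, $r$ spends zero time in any given Lebesgue null set, $f(r)$ is locally integrable in time for $f\in L^1(0,1)$, and It\^o's formula holds in its usual form for functions in $W^{2,1}$.

The next lemma collects standard facts about feedback controls. For a bounded Borel function $b$, let $\rho_b(x)=\exp(\nu^{-1}\int_0^xb)$.

\begin{lemma}\label{lem:lin}
The equation $dr=b(r)\,dt+\sigma\,dW+dL-dU$ has a pathwise unique strong solution, and $E\int_0^\infty e^{-\alpha t}dL<\infty$. Its stationary density is proportional to $\rho_b$. There is a continuous, strictly positive function $\cK_b$ on $[0,1]^2$ such that
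\begin{equation}\label{green}
E\int_0^\infty e^{-\alpha t}f(r(t))\,dt=\int_0^1\cK_b(r_0,y)f(y)\,dy
\end{equation}
for every Borel $f$ that is bounded below. If $b_n\to b$ uniformly, then $\cK_{b_n}\to\cK_b$ uniformly.
\end{lemma}

\begin{proof}
The function $S(x)=\int_0^x\rho_b^{-1}$ and its inverse have Lipschitz derivatives. The substitution $X=S(r)$ gives an equivalent reflected equation on $[0,S(1)]$, with no drift and with Lipschitz diffusion coefficient $\sigma S'\circ S^{-1}$. A reflected equation on a compact interval with Lipschitz coefficients has a pathwise unique strong solution \cite{Tan}.

For $i=0,1$, let $\psi_i$ solve $\nu(\rho_b\psi')'=\alpha\rho_b\psi$ with $\psi_i(i)=1$ and $\psi_i'(i)=0$. Both functions are at least $1$, with $\psi_0'>0$ on $(0,1]$ and $\psi_1'<0$ on $[0,1)$. So $w=\nu\rho_b(\psi_0'\psi_1-\psi_0\psi_1')$ is a positive constant. Put
\[
\cK_b(x,y)=w^{-1}\psi_0(x\wedge y)\,\psi_1(x\vee y)\,\rho_b(y).
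\]
This kernel depends continuously on $b$. For bounded $f$, the function $\phi=\int\cK_b(\cdot,y)f(y)\,dy$ satisfies
\[
\nu(\rho_b\phi')'=\rho_b(\alpha\phi-f),\qquad\phi'(0)=\phi'(1)=0.
\]
It\^o's formula gives \eqref{green} for such $f$, and monotone convergence extends it. It\^o's formula for $\psi_1$ gives $E\int_0^\infty e^{-\alpha t}dL=\psi_1(r_0)/|\psi_1'(0)|$. Finally, $\alpha\int\phi\rho_b=\int f\rho_b$ for every $\alpha>0$ and bounded $f$, so $\rho_b\,dx$ is invariant. The stationary law is unique because the kernel is positive.
\end{proof}

\subsection{Hamilton--Jacobi--Bellman equation}

Let $H(x,z)=\max_{u\ge0}\{zR(u,x)-u\}$, and let $\hat u(x,z)$ be the smallest maximizer. By (A1), $\hat u$ is Borel and bounded on bounded sets, and the maximizer is unique for $x<1$. Hence $H$ is continuous, and locally Lipschitz in $z$ uniformly in $x$. With $B_0=\max_x|R(0,x)|$, we have
\begin{equation}\label{Hlow}
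H(x,z)\ge-B_0|z|\quad\text{for all }z,\qquad H(x,z)=zR(0,x)\quad\text{for }z\le0.
\end{equation}
The HJB equation is
\begin{equation}\label{hjb}
\nu Q''+H(x,Q')+G(x)-\alpha Q=0\quad\text{a.e.},\qquad Q'(0)=C_L,\quad Q'(1)=0.
\end{equation}
For the model \eqref{CD}, put $q=\gamma/(\gamma-1)$. Then
\begin{equation}\label{Hmodel}
\hat u(x,z)=\big((1-x)z^+\big)^q,\qquad H(x,z)=(\gamma-1)\hat u(x,z)-\delta xz.
\end{equation}

\section{Optimality}\label{sec:opt}

We begin with an exact formula for the loss of an arbitrary control system.

\begin{lemma}[Verification Lemma]\label{lem:ver}
Let $G\in L^1(0,1)$, and let $Q\in W^{2,1}$ solve \eqref{hjb}. For a control system, put
\[
\Delta=\big[H(r,Q'(r))-Q'(r)R(u,r)+u\big]+\big[G(r)-g(p,r)\big].
\]
Both brackets are nonnegative. The system is admissible if and only if $E\int_0^\infty e^{-\alpha t}\Delta\,dt<\infty$, and then
\[
J=Q(r_0)-E\int_0^\infty e^{-\alpha t}\Delta\,dt.
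\]
\end{lemma}

\begin{proof}
It\^o's formula and \eqref{hjb} give
\[
\int_0^Te^{-\alpha t}\big([g(p,r)-u]\,dt-C_L\,dL\big)=Q(r_0)-e^{-\alpha T}Q(r(T))+M_T-\int_0^Te^{-\alpha t}\Delta\,dt,
\]
where $M_T=\sigma\int_0^Te^{-\alpha t}Q'(r)\,dW$. Since $Q'$ is bounded, $M$ is an $L^2$-bounded martingale. It converges almost surely to an integrable variable of mean zero. Since $Q$ is bounded and $\Delta\ge0$, both claims follow by letting $T\to\infty$.
\end{proof}

The next result is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop}
If $G\in L^1(0,1)$, then \eqref{hjb} has a solution $Q\in W^{2,1}$. Its derivative is bounded by a constant that depends on $G$ only through upper bounds for $\|G\|_{L^1}$ and $\sup G^-$. If $G$ is nondecreasing, then $Q'\ge0$.
\end{proposition}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $r_0\in[0,1]$.
\begin{enumerate}[(i)]
\item If $\int_0^1G=\infty$, then $V\equiv\infty$ and no system is optimal.
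\item If $\int_0^1G<\infty$, then $V$ is the unique solution of \eqref{hjb} in $W^{2,1}$.
\item An optimal system exists if and only if $\int_0^1G<\infty$ and the supremum defining $G(x)$ is attained for almost every $x$. In that case, put
\[
u^*(x)=\hat u(x,V'(x)),\qquad b^*(x)=R(u^*(x),x).
\]
A system is optimal if and only if $u=u^*(r)$ and $g(p,r)=G(r)$ hold $dt\otimes dP$-almost everywhere. Its state is then the pathwise unique strong solution with drift $b^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cP_n$ be compact intervals increasing to $\cP$. Let $G_n(x)=\max_{\cP_n}g(\cdot,x)$, and let $p_n(x)$ be the smallest maximizer. Then $G_n$ is continuous, $G_n\uparrow G$, and $p_n$ is lower semicontinuous, hence Borel.

(i) Take $u=0$ and $p=p_n(r)$. By Lemma~\ref{lem:lin} with $b=R(0,\cdot)$, this system is admissible and
\begin{equation}\label{zero}
J\ge\int_0^1\cK_b(r_0,y)G_n(y)\,dy-C,
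\end{equation}
where $C$ does not depend on the prices. The kernel lies between two positive constants, so the right side tends to infinity.

(ii) Let $Q$ be any solution in $W^{2,1}$; one exists by Proposition~\ref{prop}. Lemma~\ref{lem:ver} gives $V\le Q$. The feedback $u=\hat u(r,Q'(r))$ produces a bounded Borel drift $b$, so Lemma~\ref{lem:lin} supplies a state process. With $p=p_n(r)$, Lemma~\ref{lem:ver} gives
\[
J=Q(r_0)-\int_0^1\cK_b(r_0,y)(G-G_n)(y)\,dy\longrightarrow Q(r_0).
\]
Hence $V=Q$, which also proves uniqueness.

(iii) By (i), we may assume $G\in L^1$. By Lemma~\ref{lem:ver}, a system is optimal exactly when $\Delta=0$ almost everywhere. The state spends zero time at $1$, and the maximizer in $H$ is unique elsewhere. So optimality means $u=u^*(r)$ and $g(p,r)=G(r)$ almost everywhere, and Lemma~\ref{lem:lin} identifies the state.

Let $N=\{x:G_n(x)<G(x)\text{ for all }n\}$ be the set where the supremum is not attained. An optimal state spends zero time in $N$. Since $\cK_{b^*}>0$, this forces $N$ to be null. Conversely, suppose that $N$ is null. Off $N$, put $p^*(x)=p_n(x)$ for the first $n$ with $G_n(x)=G(x)$. On $N$, put $p^*=p_1$. The feedback $(u^*,p^*)$ has $\Delta=0$ almost everywhere, so it is optimal.
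\end{proof}

\begin{corollary}\label{cor}
Consider \eqref{CD} with $\cP=(0,p_0]$, where $0<p_0\le\infty$, and $p_0<\infty$ if $a_1\le1$. If $a_1\ge2$, then $V\equiv\infty$ and there is no optimal control. If $a_1<2$, the optimal control is unique up to null sets, and is given by \eqref{price} and $u^*(x)=((1-x)V'(x)^+)^q$. For $a_1\le1$ we have $V\in C^2[0,1]$. For $1<a_1<2$ we have $V\in C^1[0,1]\cap C^2[0,1)$ and
\[
V''(x)\sim-\frac c\nu(1-x)^{1-a_1}\qquad\text{as }x\uparrow1.
\]
\end{corollary}

\begin{proof}
By Section~\ref{sec:mot}, $G$ is integrable exactly when $a_1<2$, and the best price exists and is unique for $0<x<1$. The prices at $x=0,1$ may be chosen arbitrarily. Apply Theorem~\ref{thm:main}. The regularity statements follow from \eqref{sing}, because $\nu V''+G=\alpha V-H(x,V')$ is continuous on $[0,1]$.
\end{proof}

\section{Price floors}\label{sec:floor}

In this section we consider \eqref{CD} with $a_1>1$, $c_v\le p_0\le\infty$ and $\cP=[\eps,p_0]$, where $0<\eps<c_v$. We let $\eps\downarrow0$ with all other parameters fixed, and constants $C$ do not depend on $\eps$. A subscript $\eps$ refers to this problem, while $V,G,u^*,b^*$ refer to the problem without a floor.

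The best price is $\eps\vee p^*(x)$. Since the price $c_v$ is allowed, $G_\eps$ is nonnegative and nondecreasing. It is also continuous. By Proposition~\ref{prop} and Theorem~\ref{thm:main}, we have $V_\eps\in C^2[0,1]$ and $V_\eps'\ge0$, and the unique optimal investment is $u_\eps^*(x)=((1-x)V_\eps'(x))^q$.

Put $s_0=(a_1-1)/(a_1c_v)$. The cap is inactive for $0\le y\le1-1/a_1$, where $y=1-x$, and there
\begin{equation}\label{Geps}
G_\eps(1-y)=(1-y)^{a_2}\eps^{1-a_1}h(y/\eps),\qquad h(s)=\begin{cases}a_0(1-c_vs),&s\le s_0,\\ c\,s^{1-a_1},&s\ge s_0.\end{cases}
\end{equation}
Define
\[
m_\eps=\frac{a_0(a_1-1)^2}{2a_1c_v|a_1-2|}\,\eps^{2-a_1}\quad(a_1\ne2),\qquad m_\eps=\frac{a_0}{4c_v}\log\frac1\eps\quad(a_1=2).
\]
For $a_1>2$, the coefficient of $\eps^{2-a_1}$ equals $\int_0^\infty h$. For $a_1<2$, it equals $\int_0^{s_0}(cs^{1-a_1}-h(s))\,ds$. For $a_1=2$, the coefficient of the logarithm equals $c$.

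\subsection{Asymptotics of the value and the policy}

Let $\Phi(s,z)=(\gamma-1)(sz^+)^q$. The constants in our results come from three initial value problems, with real parameters $\kappa$, $\chi$ and $\mu$:
\begin{align}
Z'&=\Phi(s,Z)-1,&Z(0)&=\kappa,\label{P1}\\
Z'&=\Phi(s,Z)+\nu^{-\gamma}(h(s)-\chi),&Z(0)&=0,\label{P2}\\
Z'&=\Phi(s,Z)+\mu-s,&Z(0)&=0.\label{P3}
\end{align}
In \eqref{P2} we take $a_1=2\gamma+1$. Call a parameter \emph{critical} if the solution exists and is nonnegative on all of $[0,\infty)$.

\begin{theorem}\label{thm:floor}
Each of \eqref{P1}--\eqref{P3} has exactly one critical parameter. These are $\kappa_\gamma>0$, $\chi_*\in(0,a_0)$ and $\mu_\gamma>0$, where $\kappa_\gamma$ and $\mu_\gamma$ depend only on $\gamma$. Under the assumptions of this section, the following hold as $\eps\downarrow0$, uniformly in $x\in[0,1]$.
\begin{enumerate}[(i)]
\item If $1<a_1<2$, then $V(x)-V_\eps(x)\sim\cK_{b^*}(x,1)\,m_\eps$.
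\item If $2\le a_1<2\gamma+1$, then
\[
\alpha V_\eps(x)\sim\Big(\frac{m_\eps}{\kappa_\gamma\sqrt\nu}\Big)^{2\gamma/(2\gamma-1)}.
\]
\item If $a_1=2\gamma+1$, then $\alpha V_\eps(x)\sim\chi_*\,\eps^{-2\gamma}$.
\item If $a_1>2\gamma+1$, then
\[
\alpha V_\eps(x)=a_0\eps^{1-a_1}-(\mu_\gamma+o(1))\big(\nu a_0^2c_v^2\,\eps^{-2a_1}\big)^{\gamma/(2\gamma+1)}.
\]
\end{enumerate}
\end{theorem}

The largest possible profit rate is $G_\eps(1)=a_0\eps^{1-a_1}$. Thus $\alpha V_\eps/G_\eps(1)$ tends to $0$ for $a_1<2\gamma+1$, to a number in $(0,1)$ for $a_1=2\gamma+1$, and to $1$ for $a_1>2\gamma+1$.

To describe the policy, let $Z_\gamma$ solve \eqref{P1} with $\kappa=\kappa_\gamma$, and put
\[
\Psi(s)=(sZ_\gamma(s))^q,\qquad\varrho(s)=\exp\Big(-\gamma\int_0^st^qZ_\gamma(t)^{q-1}dt\Big).
\]
For $a_1\ge2$ and small $\eps$, set
\[
\lambda_\eps=\alpha V_\eps(1),\qquad\ell_\eps=\sqrt\nu\,\lambda_\eps^{-1/(2\gamma)}.
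\]
The argument for \eqref{zero} shows that $\lambda_\eps\to\infty$, so $\ell_\eps\to0$. Let $\bar u_\eps$ and $\bar G_\eps$ be the means of $u_\eps^*$ and $G_\eps$ under the stationary law of the optimal state.

\begin{theorem}\label{thm:policy}
Under the assumptions of this section, let $2\le a_1<2\gamma+1$ and $\eps\downarrow0$.
\begin{enumerate}[(i)]
\item For every $x_0\in(0,1)$,
\[
\sup_{x_0\le x\le1}\Big|\frac{u_\eps^*(x)}{\lambda_\eps}-\Psi\Big(\frac{1-x}{\ell_\eps}\Big)\Big|\longrightarrow0.
\]
Moreover, $\Psi(\infty)=1/(\gamma-1)$. Hence $u_\eps^*(x)\sim\alpha V_\eps(x)/(\gamma-1)$ for each $x\in(0,1)$.
\item The stationary law of $(1-r)/\ell_\eps$ under the optimal control converges in total variation to the law on $[0,\infty)$ with density proportional to $\varrho$.
\item We have $\bar u_\eps/\bar G_\eps\to1/(2\gamma)$.
\end{enumerate}
If instead $a_1>2\gamma+1$, then $\bar u_\eps/\bar G_\eps\to0$.
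\end{theorem}

\subsection{The rescaled equation}

The first lemma shows that each of \eqref{P1}--\eqref{P3} has at most one critical parameter. Existence will come from the limiting procedure.

\begin{lemma}[Comparison lemma]\label{lem:comp}
Let $f_1\le f_2$ be continuous on $[0,\infty)$. Suppose that $Z_i\ge0$ solves $Z_i'=\Phi(s,Z_i)+f_i$ on $[0,\infty)$ for $i=1,2$, and that $Z_1(0)\le Z_2(0)$. Then $Z_1=Z_2$ and $f_1=f_2$.
\end{lemma}

\begin{proof}
Since $\Phi$ is locally Lipschitz in $z$, the difference $d=Z_2-Z_1$ is nonnegative. The inequality $(z+d)^q\ge z^q+d^q$ gives $d'\ge(\gamma-1)s^qd^q$. As $q>1$, the function $d$ would blow up at a finite point if it were positive anywhere. So $d=0$, and then $f_1=f_2$.
\end{proof}

For a length $\ell>0$, define
\[
\Lambda=(\nu/\ell^2)^\gamma,\qquad\eta=\delta\ell/\nu,\qquad Z_\eps(s)=\frac{\nu}{\Lambda\ell}V_\eps'(1-\ell s)\quad(0\le s\le1/\ell).
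\]
Then $Z_\eps\ge0$, $Z_\eps(0)=0$ and
\begin{equation}\label{uscaled}
u_\eps^*(1-\ell s)=\Lambda\,(sZ_\eps(s))^q.
\end{equation}
Equations \eqref{hjb} and \eqref{Hmodel} become
\begin{equation}\label{scaled}
Z_\eps'=\Phi(s,Z_\eps)+\frac{G_\eps(1-\ell s)-\lambda_\eps}{\Lambda}-\eta(1-\ell s)Z_\eps+\frac{\alpha\ell^2}{\nu}\int_0^sZ_\eps.
\end{equation}
Unless stated otherwise, we take $a_1\ge2$ and $\ell=\ell_\eps$, so that $\Lambda=\lambda_\eps$. Put
\[
f_\eps(s)=G_\eps(1-\ell s)/\lambda_\eps,\qquad F_\eps(s)=\int_0^sf_\eps.
\]
The function $f_\eps$ is nonnegative and nonincreasing.

\begin{lemma}\label{lem:bounds}
For small $\eps$ and all $s\in[0,1/\ell]$,
\begin{equation}\label{bounds}
Z_\eps\le\frac C{1+s},\qquad\Phi(s,Z_\eps)\le1+C\ell,\qquad\big|Z_\eps'-\Phi(s,Z_\eps)-f_\eps+1\big|\le C\ell.
\end{equation}
Moreover, for all $x\in[0,1]$,
\begin{equation}\label{osc}
0\le\lambda_\eps-\alpha V_\eps(x)\le C\lambda_\eps^{1-1/\gamma}\log\lambda_\eps.
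\end{equation}
\end{lemma}

\begin{proof}
Take $\eps$ so small that $\ell<1$, $\eta\le1$ and $(\gamma-1)C_L^q<\lambda_\eps$. By \eqref{scaled},
\[
Z_\eps'\ge\Phi(s,Z_\eps)-1-\eta Z_\eps.
\]
Suppose that $z_1=Z_\eps(s_1)$ satisfies $\Phi(s_1,z_1)>1+\eta z_1$. Then $Z_\eps'(s)>0$ at every $s\ge s_1$ where $Z_\eps(s)=z_1$. Hence $Z_\eps\ge z_1$ on $[s_1,1/\ell]$, and $\Phi(1/\ell,Z_\eps(1/\ell))>1$. But \eqref{uscaled} and $V_\eps'(0)=C_L$ show that this quantity equals $(\gamma-1)C_L^q/\lambda_\eps<1$. This contradiction proves
\[
(\gamma-1)(sZ_\eps)^q\le1+\eta Z_\eps\qquad\text{on }[0,1/\ell].
\]

For $s\ge1$ the right side is at most $1+sZ_\eps$, so $sZ_\eps\le C$. The function $e^s(1+Z_\eps)$ is nondecreasing, so $Z_\eps\le C$ on $[0,1]$ as well. This proves the first two bounds in \eqref{bounds}. They imply $\int_0^{1/\ell}Z_\eps\le C\log(1+1/\ell)$, and the third bound follows from \eqref{scaled}. Finally, $V_\eps(1)-V_\eps(0)=\lambda_\eps^{1-1/\gamma}\int_0^{1/\ell}Z_\eps$, which gives \eqref{osc}.
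\end{proof}

\begin{lemma}\label{lem:limit}
Every sequence $\eps\to0$ has a subsequence along which $F_\eps\to F$ and $Z_\eps\to Z$ locally uniformly on $(0,\infty)$. The limits satisfy $0<F<\infty$, $0\le Z\le C$ and
\begin{equation}\label{limit}
Z(s)=F(s)+\int_0^s\big(\Phi(t,Z(t))-1\big)\,dt,\qquad s>0.
\end{equation}
In particular, $F_\eps(1)\asymp1$.
\end{lemma}

\begin{proof}
By \eqref{bounds}, the functions $Z_\eps-F_\eps$ are uniformly Lipschitz and vanish at $0$. Hence $F_\eps(s)\le C(1+s)$. By monotonicity, $0\le f_\eps(s)\le F_\eps(s)/s$, so the $F_\eps$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. The Arzel\`a--Ascoli theorem gives the subsequence, and dominated convergence gives \eqref{limit}.

The limit $F$ is nonnegative and nondecreasing. If it vanished at some point, it would vanish near $0$. Then \eqref{limit} would give $Z(s)=-s+O(s^{q+1})<0$ for small $s$, a contradiction.
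\end{proof}

\subsection{Proofs of the asymptotic theorems}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
(i) Prices do not affect the state. We may therefore use the optimal investment of either problem together with the best price of the other. By \eqref{green}, this gives
\begin{equation}\label{sandwich}
\int_0^1\cK_{b_\eps^*}(x,y)(G-G_\eps)(y)\,dy\le V(x)-V_\eps(x)\le\int_0^1\cK_{b^*}(x,y)(G-G_\eps)(y)\,dy.
\end{equation}
The function $G-G_\eps\ge0$ is supported in $[1-s_0\eps,1]$, and $\int(G-G_\eps)\sim m_\eps$ by \eqref{Geps}. In particular, $V_\eps\to V$ uniformly.

Proposition~\ref{prop} bounds $V_\eps'$ uniformly, so $|V_\eps''|\le C(1+G)$ by \eqref{hjb}. The derivatives $V_\eps'$ are therefore equicontinuous, and they converge uniformly to $V'$. Hence
\[
b_\eps^*=\gamma(1-x)^q(V_\eps')^{q-1}-\delta x\longrightarrow b^*
\]
uniformly. By Lemma~\ref{lem:lin}, both outer terms of \eqref{sandwich} are asymptotic to $\cK_{b^*}(x,1)m_\eps$, uniformly in $x$.

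\medskip
Now let $a_1\ge2$. By \eqref{osc}, $\alpha V_\eps(x)\sim\lambda_\eps$ uniformly in $x$. Put $\tau=\ell/\eps$ and $I(t)=\int_0^th$. For fixed $s>0$, equation \eqref{Geps} and $\lambda_\eps\ell=\nu^\gamma\ell^{1-2\gamma}$ give
\begin{equation}\label{Feps}
F_\eps(s)\sim\frac{\eps^{2-a_1}}{\lambda_\eps\ell}I(\tau s)=\nu^{-\gamma}\eps^{2\gamma+1-a_1}\tau^{2\gamma-1}I(\tau s).
\end{equation}
Since $F_\eps(1)\asymp1$, we have $\tau^{2\gamma-1}I(\tau)\asymp\eps^{a_1-2\gamma-1}$. As a function of $\tau$, the left side is an increasing bijection of $(0,\infty)$. Therefore $\tau\to\infty$ in case (ii), $\tau\asymp1$ in case (iii), and $\tau\to0$ in case (iv). Let $(F,Z)$ be any limit from Lemma~\ref{lem:limit}.

\medskip
(ii) If $a_1>2$, then $I(\infty)<\infty$. If $a_1=2$, then $I(t)\sim c\log t$. In both cases $I(\tau s)/I(\tau)\to1$, so $F$ is a positive constant. By \eqref{limit}, this constant is critical for \eqref{P1}. Thus $\kappa_\gamma$ exists, and every limit is $(F,Z)=(\kappa_\gamma,Z_\gamma)$. Hence the whole family converges, and
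\begin{equation}\label{caseii}
\kappa_\gamma\sqrt\nu\,\lambda_\eps^{(2\gamma-1)/(2\gamma)}=\kappa_\gamma\lambda_\eps\ell\sim\eps^{2-a_1}I(\tau).
\end{equation}
For $a_1>2$, the right side is asymptotic to $m_\eps$. For $a_1=2$, relation \eqref{caseii} and $\tau\le1/\eps$ give $\ell^{1-2\gamma}\le C\log(1/\eps)$. Thus $\log\tau\sim\log(1/\eps)$, and the right side is again asymptotic to $m_\eps$.

\medskip
(iii) Pass to a further subsequence with $\tau\to\tau_*\in(0,\infty)$. Then $F(s)=\nu^{-\gamma}\tau_*^{2\gamma-1}I(\tau_*s)$. Since $(2\gamma-2)q=2\gamma$, the function $s\mapsto\tau_*^{1-2\gamma}Z(s/\tau_*)$ is a global nonnegative solution of \eqref{P2} with
\[
\chi=\nu^\gamma\tau_*^{-2\gamma}=\lim\eps^{2\gamma}\lambda_\eps>0.
\]
So $\chi_*$ exists, and its uniqueness gives $\eps^{2\gamma}\lambda_\eps\to\chi_*$. If $\chi_*\ge a_0=\max h$, Lemma~\ref{lem:comp} with $Z_2=f_2=0$ would force $h$ to be constant. Hence $\chi_*<a_0$.

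\medskip
(iv) Here $I(\tau s)\sim a_0\tau s$. So $F(s)=Bs$, where $B=\lim a_0\eps^{1-a_1}/\lambda_\eps$ along the subsequence. Then $Z'=\Phi(s,Z)+B-1$ and $Z(0)=0$. Comparison with the zero solution by Lemma~\ref{lem:comp} gives $B=1$. Hence $\lambda_\eps\sim a_0\eps^{1-a_1}$.

For the second term we use \eqref{scaled} at a different scale. For the rest of this proof, put
\[
\beta=a_0c_v\eps^{-a_1},\qquad\ell=(\nu^\gamma/\beta)^{1/(2\gamma+1)},\qquad\text{so that}\quad\Lambda=\beta\ell=(\nu\beta^2)^{\gamma/(2\gamma+1)}.
\]
Since $a_1>2\gamma+1$, we have $\ell/\eps\to0$. By \eqref{Geps}, locally uniformly in $s\ge0$,
\[
\frac{G_\eps(1-\ell s)-\lambda_\eps}{\Lambda}=\mu_\eps-s+O(\eps),\qquad\mu_\eps:=\frac{a_0\eps^{1-a_1}-\lambda_\eps}{\Lambda}.
\]
We have $\mu_\eps\ge0$, because the profit rate never exceeds $G_\eps(1)$.

Fix $T\ge1$. For small $\eps$, equation \eqref{scaled} gives $Z_\eps'\ge\Phi(s,Z_\eps)-Z_\eps-T-2$ on $[0,T+1]$. Choose $z_T$ so large that
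\[
\tfrac12(\gamma-1)z^q\ge z+T+2\quad\text{for }z\ge z_T,\qquad\int_{z_T}^\infty\frac{2\,dz}{(\gamma-1)z^q}<1.
\]
Then $Z_\eps(T)\le z_T$, since otherwise $Z_\eps$ would blow up before $T+1$. As $e^s(Z_\eps+T+2)$ is nondecreasing, $Z_\eps$ is bounded on $[0,T]$ uniformly in $\eps$. Integrating \eqref{scaled} over $[0,1]$ shows that $\mu_\eps$ is bounded. Then \eqref{scaled} bounds $Z_\eps'$ on $[0,T]$.

Every sequence $\eps\to0$ thus has a subsequence along which $\mu_\eps\to\mu\ge0$ and $Z_\eps$ converges locally uniformly to a global nonnegative solution of \eqref{P3}. So $\mu_\gamma$ exists and $\mu_\eps\to\mu_\gamma$. Comparison with the zero solution excludes $\mu_\gamma=0$. This proves (iv) at $x=1$. Finally,
\[
(a_1-1)\frac{\gamma-1}{\gamma}<\frac{2\gamma a_1}{2\gamma+1},
\]
so the bound in \eqref{osc} is $o(\Lambda)$. The expansion is therefore uniform in $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:policy}]
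We return to $\ell=\ell_\eps$. For $2\le a_1<2\gamma+1$, we have shown that $F_\eps\to\kappa_\gamma$ and $Z_\eps\to Z_\gamma$ locally uniformly on $(0,\infty)$.

(i) Fix $\theta\in(0,1/3)$. Since $f_\eps(1)\le2(F_\eps(1)-F_\eps(1/2))\to0$, the bounds \eqref{bounds} give
\[
Z_\eps'\le\Phi(s,Z_\eps)-1+\theta\qquad\text{on }[1,1/\ell]
\]
for small $\eps$. Choose $\omega>0$ with $(1+\omega)^q\le1+\theta$ and $(1+\omega)(1-x_0)\le1$.

Suppose that $\Phi(s,Z_\eps(s))<1-3\theta$ for some $s\in[1,(1-x_0)/\ell]$. At every $t\in[s,(1+\omega)s]$ with $Z_\eps(t)\le Z_\eps(s)$, we then have $\Phi(t,Z_\eps(t))\le1-2\theta$, and so $Z_\eps'(t)\le-\theta$. It follows that $Z_\eps'\le-\theta$ on this whole interval. Hence
\[
0\le Z_\eps((1+\omega)s)\le C/s-\theta\omega s,
\]
which bounds $s$. So there is $s_1$, independent of $\eps$, such that for small $\eps$,
\begin{equation}\label{plateau}
1-3\theta\le\Phi(s,Z_\eps(s))\le1+C\ell\qquad\text{for }s_1\le s\le(1-x_0)/\ell.
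\end{equation}

In the limit, $1-3\theta\le(\gamma-1)\Psi(s)\le1$ for $s\ge s_1$. On $[0,s_1]$ we have $sZ_\eps\to sZ_\gamma$ uniformly, because the $Z_\eps$ are uniformly bounded. Since $\theta$ is arbitrary, (i) follows from \eqref{uscaled}.

(ii) By Lemma~\ref{lem:lin} and \eqref{uscaled}, the stationary density of $(1-r)/\ell$ is proportional to
\[
\varrho_\eps(s)=\exp\Big(-\int_0^s\big[\gamma t^qZ_\eps(t)^{q-1}-\eta(1-\ell t)\big]dt\Big),\qquad0\le s\le1/\ell.
\]
The term containing $\eta$ contributes at most $\delta/\nu$ to the exponent. By \eqref{plateau} with $x_0=1/2$ and $\theta=1/6$, we have $t^qZ_\eps^{q-1}\ge t/C$ on $[s_1,1/(2\ell)]$. Integrating up to $s/2$ gives $\varrho_\eps(s)\le Ce^{-s^2/C}$ on $[0,1/\ell]$. Extend $\varrho_\eps$ by zero. Dominated convergence gives $\varrho_\eps\to\varrho$ in $L^1(0,\infty)$, which proves (ii).

(iii) By \eqref{uscaled}, \eqref{bounds} and dominated convergence, $\bar u_\eps/\lambda_\eps\to\int\Psi\varrho\big/\int\varrho$. Along $Z_\gamma$ we have
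\[
Z_\gamma''=\Phi_s+\Phi_zZ_\gamma',\qquad\varrho'=-\Phi_z\varrho,\qquad s\Phi_s=\gamma\Psi.
\]
Therefore
\[
(sZ_\gamma'\varrho)'=(Z_\gamma'+\gamma\Psi)\varrho=\big((2\gamma-1)\Psi-1\big)\varrho.
\]
The left side integrates to zero over $(0,\infty)$, since $Z_\gamma'$ is bounded and $\varrho$ has a Gaussian bound. Hence $\bar u_\eps/\lambda_\eps\to1/(2\gamma-1)$.

For every $a_1\ge2$, the formula for $\varrho_\eps$ and \eqref{bounds} give
\[
(Z_\eps\varrho_\eps)'=\big(f_\eps-1-(sZ_\eps)^q+O(\ell)\big)\varrho_\eps\qquad\text{on }[0,1/\ell].
\]
Integrate this and divide by $\int\varrho_\eps$. The boundary term is $O(\ell)$, because $Z_\eps(0)=0$, $Z_\eps\le C$, and $\varrho_\eps(1/\ell)\le e^{\delta/\nu}\varrho_\eps(s)$ for all $s\in[0,1/\ell]$. We obtain
\begin{equation}\label{balance}
\bar G_\eps-\bar u_\eps=\lambda_\eps(1+O(\ell)).
\end{equation}
For $2\le a_1<2\gamma+1$, this gives $\bar G_\eps/\lambda_\eps\to2\gamma/(2\gamma-1)$, and (iii) follows. For $a_1>2\gamma+1$, we have $\bar G_\eps\le G_\eps(1)\sim\lambda_\eps$. Then \eqref{balance} gives $\bar u_\eps=o(\lambda_\eps)$ and $\bar G_\eps\sim\lambda_\eps$, which proves the last assertion.
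\end{proof}

\begin{example}[$\gamma=2$]
The thresholds are $a_1=2$ and $a_1=5$. Let $K_{1/4}$ be the modified Bessel function. Then $\psi(s)=\sqrt s\,K_{1/4}(s^2/2)$ solves $\psi''=s^2\psi$, with $\psi>0$ and $\psi'<0$ on $[0,\infty)$. So $Z=-\psi/\psi'$ is a global positive solution of $Z'=s^2Z^2-1$. Near $0$, the function $\psi$ is proportional to $\Gamma(1/4)-2\Gamma(3/4)s+O(s^4)$. Hence
\[
\kappa_2=\frac{\Gamma(1/4)}{2\,\Gamma(3/4)}\approx1.479.
\]
At the first threshold $a_1=2$, Theorem~\ref{thm:floor} reads
\[
V_\eps(x)\sim\frac1\alpha\left(\frac{\Gamma(3/4)\,a_0}{\sqrt2\,\Gamma(1/4)\,c_v|\sigma|}\,\log\frac1\eps\right)^{4/3}.
\]
For $2\le a_1<5$, the stationary mean investment is asymptotically one quarter of the mean gross profit.
\end{example}

\section{Conclusion}\label{sec:con}

Under (A1)--(A2), the static pricing problem alone decides whether the joint control problem has a solution. In the Cobb--Douglas model this gives the threshold $a_1=2$. Under a small price floor there is a second threshold, $a_1=2\gamma+1$, which depends on the technology. Between the two, the optimal recycling rate concentrates in a layer of width $\ell_\eps\gg\eps$ near full recycling. There the leading term of the value does not depend on the decay rate $\delta$, the penalty $C_L$ or the greenness parameter $a_2$.

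Our proofs use that the volatility does not vanish at full recycling. We have not treated volatilities that vanish there, or models with several recycled materials.

\appendix
\section{Proof of Proposition~\ref{prop}}\label{app}

Let $H_n(x,z)=H(x,(-n)\vee(z\wedge n))$. This function is bounded and globally Lipschitz in $z$, and $H_n\ge-B_0|z|$ by \eqref{Hlow}. For $k\in\mathbb R$, the problem
\[
\nu Y''=\alpha Y-H_n(x,Y')-G,\qquad Y(0)=k,\quad Y'(0)=C_L,
\]
has a unique solution $Y_k\in W^{2,1}$, which depends continuously on $k$ in $C^1[0,1]$. Variation of constants gives
\[
Y_k'(1)=k\sqrt{\alpha/\nu}\,\sinh\sqrt{\alpha/\nu}+O(1)\qquad\text{as }|k|\to\infty.
\]
So some $Y=Y_k$ satisfies $Y'(1)=0$. We now bound $Y'$ independently of $n$. All constants below depend on $G$ only as stated in the proposition.

\medskip
\emph{Step 1: an upper bound for $\min Y$.} Put
\[
A=1+C_L+\|G\|_{L^1}/\nu,\qquad H_*=\max\{H(x,z):0\le x\le1,\ |z|\le2A\}.
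\]
The function $\zeta=Y'+\nu^{-1}\int_0^xG$ is $C^1$. It satisfies $\nu\zeta'=\alpha Y-H_n(x,Y')$ and $|\zeta(0)|,|\zeta(1)|<A$.

Suppose that $\alpha\min Y>H_*+2\nu A$. Wherever $|\zeta|\le A$, we have $|Y'|\le2A$ and hence $\zeta'>2A$. So $\zeta$ cannot cross either level $\pm A$ downwards, and its endpoint values force $|\zeta|\le A$ throughout. But then $\zeta(1)-\zeta(0)>2A$, a contradiction. Thus $\min Y\le C$.

\medskip
\emph{Step 2: an upper bound for $Y$.} The equation gives
\begin{equation}\label{oneside}
\nu Y''\le\alpha Y^++B_0|Y'|+\sup G^-\qquad\text{a.e.}
\end{equation}
Let $x_1$ be a minimum point of $Y$. By the boundary conditions, $Y'(x_1)\in\{0,C_L\}$. On $[x_1,1]$, the function $E_+=Y^++(Y')^+$ satisfies $E_+'\le C(1+E_+)$ almost everywhere. On $[0,x_1]$, the function $E_-=Y^++(Y')^-$ satisfies $-E_-'\le C(1+E_-)$ almost everywhere. Gronwall's inequality, started at $x_1$, gives $Y\le C$ on $[0,1]$.

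\medskip
\emph{Step 3: a bound for $Y'$.} Now \eqref{oneside} gives $Y''\le C(1+|Y'|)$. Apply Gronwall's inequality to $(Y')^+$ forwards from $0$, and to $(Y')^-$ backwards from $1$. This gives $|Y'|\le C$. For $n$ larger than this constant the truncation is inactive, so $Q=Y$ solves \eqref{hjb}.

\medskip
\emph{Step 4: monotonicity.} Let $G$ be nondecreasing, and suppose that $Q'<0$ somewhere. By the boundary conditions, there is an interval $(x_1,x_2)$ on which $Q'<0$, with $Q'(x_1)=Q'(x_2)=0$. With $b=R(0,\cdot)$, equations \eqref{Hlow} and \eqref{hjb} give
\[
\nu(\rho_bQ')'=\rho_b(\alpha Q-G)\qquad\text{a.e. on }(x_1,x_2).
\]
Since $\rho_bQ'$ starts at zero and becomes negative, $\alpha Q-G$ is negative at points arbitrarily close to $x_1$. It is also decreasing, so it is negative on the whole interval. Then $Q'(x_2)<0$, a contradiction. \qed

\end{document}
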